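# A short proof of the vector and autoregressive Robbins-Siegmund theorems, with application to stochastic gradient descent with delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mahajan, Niculescu and Vidyasagar (2026) extended the Robbins-Siegmund theorem to vector-valued and autoregressive processes and deduced the almost sure convergence of stochastic gradient descent with delayed updates. We give short proofs of these results that rely only on the convergence of non-negative supermartingales. The delay is removed by one application of the arithmetic-geometric mean inequality, without state augmentation or stopping times. The argument also covers autoregressive processes with unbounded memory and with random coefficients that have no deterministic bound. An example shows that one of the vector statements needs an additional boundedness assumption, and we prove it under exactly that assumption.

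**Keywords:** Almost supermartingales; running maximum; time-delay systems; stochastic gradient descent

## 1 Introduction

Many recursive algorithms in optimization, control and learning are analyzed through a non-negative error measure that decreases on average, up to summable perturbations. The theorem of Robbins and Siegmund [14] then shows that the error converges. Its usual proof subtracts the accumulated perturbations and stops the resulting supermartingale to keep it bounded below; see [10] for a recent account.

When an algorithm uses stale information, the next error depends on several past errors, and this theorem no longer applies directly. Mahajan, Niculescu and Vidyasagar [8] address the difficulty in three stages. They prove vector versions of the theorem (their Theorems 2–4), derive a convergence theorem for *autoregressive almost supermartingales* (their Theorem 5), and apply it to stochastic gradient descent (SGD) with delays (their Theorem 6). The autoregressive theorem is our main target. Its proof in [8], the only one we know of, combines state augmentation, the scalar and vector Robbins-Siegmund theorems, Artzrouni's theorem on infinite matrix products [2], and a perturbation bound for the tail products.

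Two other lines of work are close to ours. Zhang, Liu and Zhu [15], following Hannah and Yin [6], analyze delayed SGD by adding a weighted sum of past squared steps to the objective. This requires constructing the weights and keeping the learning rate below a threshold. For path-dependent stochastic differential equations, memory is commonly bounded by a running supremum, which is then controlled by a stochastic Gronwall inequality [4, 9, 13]. The proofs in [4, 9] rest on Lenglart domination, and [4] allows random coefficients. We borrow from this literature the use of a running maximum and of a power smaller than one, but none of its results.

Our approach rests on two observations. First, after adding 1 to a process, an additive perturbation is dominated by a multiplicative one, which can be divided out. Second, if $M_n$ is the running maximum of a positive process $U_n$, then updating the maximum can only decrease $\sqrt{M_n}+U_n/\sqrt{M_n}$. This expression is the Azéma-Yor function $F(m)+(u-m)F'(m)$ of [3] with $F(m)=2\sqrt m$. Such functions are used in [1, 12] to prove discrete-time maximal inequalities.

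The contributions are as follows.

- In Sec. 2, a single short argument gives the three vector theorems of [8] without invoking the Robbins-Siegmund theorem. We also correct the statement of the first of them.
- In Sec. 3, we prove a stronger form of the autoregressive theorem, independently of the vector theorems.
- In Sec. 4, we use the fact that the coefficients may now be random to shorten the analysis of delayed SGD.

Throughout, $\{\mathcal F_n\}_{n\ge0}$ is a filtration and $\mathbb E_n[\cdot]=\mathbb E[\cdot\mid\mathcal F_n]$. Non-negative random variables need not be integrable. Inequalities hold almost surely and, for vectors and matrices, entrywise. Convergence always means convergence to a finite limit.

## 2 Vector almost supermartingales

### 2.1 Review of supermartingale convergence

The only convergence theorem that we quote is Doob's: **a non-negative supermartingale with finite initial expectation converges almost surely** [11]. We use it through a standard normalization [5, 14].

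**Lemma 1.** Fix $N\ge0$. Suppose $W_n>0$ and $\varepsilon_n\ge0$ are adapted and satisfy
$$\mathbb E_n[W_{n+1}]\le(1+\varepsilon_n)W_n,\quad n\ge N.$$
Then $\{W_n\}$ converges almost surely on $\{\sum_n\varepsilon_n<\infty\}$.

**Proof.** Let $C_n=W_N\prod_{k=N}^{n-1}(1+\varepsilon_k)$ for $n\ge N$. Since $C_{n+1}$ is $\mathcal F_n$-measurable, $W_n/C_n$ is a non-negative supermartingale starting at 1, so it converges. The factor $C_n$ converges whenever $\sum_n\varepsilon_n<\infty$. □

### 2.2 The vector theorem

Consider adapted processes $X_n,Y_n,Z_n\in\mathbb R_+^p$ and $A_n\in\mathbb R_+^{p\times p}$ such that
$$\mathbb E_n[X_{n+1}]\le A_nX_n+Y_n-Z_n,\quad n\ge0.\tag{1}$$

**Theorem 1.** Let $P_n\in\mathbb R_+^{p\times p}$ be adapted, with $P_{n+1}$ being $\mathcal F_n$-measurable and $P_{n+1}A_n\le P_n$. Then, almost surely on $\{\sum_nP_{n+1}Y_n<\infty\}$:

1. The sequence $\{P_nX_n\}$ converges.
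2. $\sum_nP_{n+1}Z_n<\infty$.

**Proof.** Fix a component $i$ and define
$$U_n=1+[P_nX_n]_i+\sum_{k<n}[P_{k+1}Z_k]_i,\qquad\varepsilon_n=[P_{n+1}Y_n]_i.$$
Multiplying (1) by $P_{n+1}$ gives $\mathbb E_n[U_{n+1}]\le U_n+\varepsilon_n\le(1+\varepsilon_n)U_n$. By Lemma 1, $U_n$ converges almost surely on the stated event. There, the sum appearing in $U_n$ is non-decreasing and bounded, so it converges, and hence so does $[P_nX_n]_i$. □

Three choices of $P_n$, all taken from [8], give Theorems 2–4 of that paper, the first in corrected form. Write $\Phi_n=A_{n-1}\cdots A_0$, with $\Phi_0=I$, and $\Omega_1=\{\sum_nY_n<\infty\}$.

**Corollary 1.**

(a) Suppose $A_n\le\bar A_n$, where the $\bar A_n$ are deterministic and invertible and $\bar\Phi_n=\bar A_{n-1}\cdots\bar A_0$ converges to $\bar M$. Let $\bar\Psi_n=\bar M\bar\Phi_n^{-1}$. If $\{\bar\Psi_n\}$ is bounded, then almost surely on $\Omega_1$, $\{\bar\Psi_nX_n\}$ converges and $\sum_n\bar\Psi_{n+1}Z_n<\infty$. If $\bar M$ is invertible, then boundedness is automatic and $\{X_n\}$ also converges almost surely on $\Omega_1$.

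(b) Suppose the $A_n$ are invertible and $\Phi_n$ converges almost surely to a deterministic invertible matrix $M$. Let $\Psi_n=M\Phi_n^{-1}$. Then almost surely on $\Omega_1$, $\{X_n\}$ converges and $\sum_n\Psi_{n+1}Z_n<\infty$.

(c) Suppose each $A_n$ has a non-negative inverse. Then almost surely on the event that $\{\Phi_n\}$ converges and $\sum_n\Phi_{n+1}^{-1}Y_n<\infty$, the sequence $\{X_n\}$ converges and $\sum_n\Phi_{n+1}^{-1}Z_n<\infty$.

**Proof.** Apply Theorem 1 with $P_n=\bar\Psi_n$, $\Psi_n$ and $\Phi_n^{-1}$, respectively. The matrix $\bar\Psi_n=\lim_m\bar A_m\cdots\bar A_n$ is non-negative, and likewise $\Psi_n$. In (c), $\Phi_n^{-1}$ is a product of non-negative matrices. The other hypotheses follow from $\Phi_{n+1}=A_n\Phi_n$ and its barred analogue.

If $\bar M$ or $M$ is invertible, then $P_n\to I$ by continuity of inversion, so $P_n$ is bounded and $P_n^{-1}$ converges. In (c), $P_n^{-1}$ converges by assumption. In each of these cases, $X_n=P_n^{-1}(P_nX_n)$ converges. □

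**Remark 1.** In [8, Theorem 2], boundedness of $\{\bar\Psi_n\}$ is not assumed; the proof infers it from the convergence of $\bar\Phi_n$. This inference can fail when $\bar M$ is singular:
$$\bar A_n=\begin{bmatrix}1&2^n\\0&1/4\end{bmatrix}\quad\text{gives}\quad\bar\Psi_n=\begin{bmatrix}1&\sum_{k\ge n}2^k4^{n-k}\\0&0\end{bmatrix}=\begin{bmatrix}1&2^{n+1}\\0&0\end{bmatrix}.$$
Moreover, boundedness is necessary. If $\{\bar\Psi_n\}$ is unbounded, choose $i,j$ and $n_1<n_2<\cdots$ with $[\bar\Psi_{n_k+1}]_{ij}\ge2^k$. Let $Z_{n_k}$ be $2^{-k}$ times the $j$-th unit vector, and let $Z_n=0$ at all other times. Take $A_n=\bar A_n$, $Y_n=2Z_n$, $X_0=0$ and $X_{n+1}=A_nX_n+Z_n$. Then (1) holds and $\sum_nY_n<\infty$, but $\bar\Psi_nX_n=\sum_{k<n}\bar\Psi_{k+1}Z_k$ diverges.

Thus parts 1 and 3 of [8, Theorem 2] are false as stated, and Corollary 1(a) adds precisely the missing assumption. The other theorems of [8] are unaffected.

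## 3 Autoregressive almost supermartingales

Fix an integer $D\ge0$. Following [8], consider adapted $\mathbb R_+$-valued processes $X_n,Y_n,Z_n$ and $a_{n,0},\dots,a_{n,D}$ such that
$$\mathbb E_n[X_{n+1}]\le X_n+\sum_{d=0}^Da_{n,d}X_{n-d}+Y_n-Z_n,\quad n\ge D.\tag{2}$$
Write $X_n^*=\max_{0\le k\le n}X_k$. With $\beta_n=\sum_da_{n,d}$, inequality (2) implies
$$\mathbb E_n[X_{n+1}]\le X_n+\beta_nX_n^*+Y_n-Z_n,\quad n\ge D.\tag{3}$$
This weaker inequality is all that we need.

**Theorem 2.** Suppose $X_n,\beta_n,Y_n,Z_n$ are adapted $\mathbb R_+$-valued processes that satisfy (3). Then, almost surely on $\{\sum_n(\beta_n+Y_n)<\infty\}$:

1. The sequence $\{X_n\}$ converges.
2. $\sum_nZ_n<\infty$.

**Proof.** Let $\varepsilon_n=\beta_n+Y_n$ and define
$$U_n=1+X_n+\sum_{k<n}Z_k,\qquad M_n=\max_{0\le k\le n}U_k,\qquad W_n=\sqrt{M_n}+\frac{U_n}{\sqrt{M_n}}.$$
Since $M_n\ge\max(1,X_n^*)$, inequality (3) gives $\mathbb E_n[U_{n+1}]\le U_n+\varepsilon_nM_n$ for $n\ge D$. Furthermore,
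$$W_{n+1}\le\sqrt{M_n}+\frac{U_{n+1}}{\sqrt{M_n}}.\tag{4}$$
Indeed, (4) is an equality if $U_{n+1}\le M_n$. Otherwise $W_{n+1}=2\sqrt{U_{n+1}}$, and (4) is the arithmetic-geometric mean inequality. Taking conditional expectations in (4),
$$\mathbb E_n[W_{n+1}]\le W_n+\varepsilon_n\sqrt{M_n}\le(1+\varepsilon_n)W_n,\quad n\ge D.$$
By Lemma 1, $W_n$ converges almost surely on $\{\sum_n\varepsilon_n<\infty\}$. On such a path, the non-decreasing sequences $\sum_{k<n}Z_k\le M_n$ are bounded by $\sup_nW_n^2$, so both converge. Hence $U_n=W_n\sqrt{M_n}-M_n$ converges, and so does $X_n$. □

We now recover [8, Theorem 5] in full. One of its conclusions concerns the augmented state $\bar X_n=(X_{n-D},\dots,X_n)^\top$. Given numbers $\bar a_{n,d}\ge0$, let $\bar A_n$ be the matrix that maps $(x_{n-D},\dots,x_n)^\top$ to $(x_{n-D+1},\dots,x_{n+1})^\top$, where
$$x_{n+1}=x_n+\sum_{d=0}^D\bar a_{n,d}x_{n-d}.\tag{5}$$

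**Corollary 2.** Suppose (2) holds and $a_{n,d}\le\bar a_{n,d}$, where the $\bar a_{n,d}$ are deterministic and $\sum_n\bar a_{n,d}<\infty$ for each $d$. Then $\bar\Psi_n=\lim_m\bar A_m\cdots\bar A_n$ exists and, almost surely on $\{\sum_nY_n<\infty\}$:

1. The sequence $\{X_n\}$ converges.
2. $\sum_nZ_n<\infty$.
3. The sequence $\{\bar\Psi_n\bar X_n\}$ converges.

**Proof.** Parts 1 and 2 follow from Theorem 2, because $\beta_n\le b_n:=\sum_d\bar a_{n,d}$ and $\sum_nb_n<\infty$.

For the rest, start (5) at time $n$ from a vector $v=(x_{n-D},\dots,x_n)^\top\ge0$, and let $\pi_{n,m}=\prod_{k=n}^{m-1}(1+b_k)$. By induction on $m\ge n$, all terms up to $x_m$ are at most $\pi_{n,m}\|v\|_\infty$. Therefore
$$0\le x_{m+1}-x_m\le(\pi_{n,m+1}-\pi_{n,m})\|v\|_\infty.$$
So $x_m$ converges, and its limit is within $(\pi_{n,\infty}-1)\|v\|_\infty$ of $x_n$. Taking $v$ to be each unit vector shows that $\bar\Psi_n$ exists. For any $v\ge0$, every entry of $\bar\Psi_nv$ equals $\lim_mx_m$. Now take $v=\bar X_n$, which is bounded by part 1. Since $\pi_{n,\infty}\to1$, every entry of $\bar\Psi_n\bar X_n$ tends to $\lim_nX_n$. □

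**Remark 2.** In [8], part 3 is an intermediate step towards the convergence of $X_n$. Here it is a by-product and is not used again. Theorem 2 needs neither the deterministic bounds $\bar a_{n,d}$ nor a bound on the memory. Since $X_n\le X_n^*$, it also contains the classical Robbins-Siegmund theorem.

## 4 Stochastic gradient descent with delayed updates

Let $J\colon\mathbb R^p\to\mathbb R$ be continuously differentiable, and consider
$$\theta_{n+1}=\theta_n-\alpha_n(g_n+\xi_{n+1}),\qquad g_n=\sum_{k=0}^D\lambda_{n,k}\nabla J(\theta_{n-k}),\quad n\ge D.\tag{6}$$
The noise $\xi_n$, the learning rates $\alpha_n\ge0$ and the weights $\lambda_{n,k}\ge0$ are adapted, with $\sum_k\lambda_{n,k}=1$. The initial points $\theta_0,\dots,\theta_D$ are $\mathcal F_D$-measurable. As we condition only at times $n\ge D$, we may take $\mathcal F_0=\dots=\mathcal F_D$.

We use the following assumptions from [8], where $\|\cdot\|$ is the Euclidean norm.

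**(J1)** $\nabla J$ is $\ell$-Lipschitz for some $\ell>0$.

**(J2)** $J$ is bounded below, and is normalized so that $\inf J=0$.

**(J3)** $\|\nabla J(\theta)\|^2\ge\eta(J(\theta))$ for all $\theta$, where $\eta$ has a positive infimum on each compact subinterval of $(0,\infty)$.

**(N1)** $\mathbb E_n[\xi_{n+1}]=0$ for $n\ge D$.

**(N2)** $\mathbb E_n[\|\xi_{n+1}\|^2]\le\sigma_n^2$ for $n\ge D$, where the $\sigma_n$ are constants.

**(R1)** $\alpha_n\le\bar\alpha_n$, where the $\bar\alpha_n$ are constants with $\sum_n\bar\alpha_n^2(1+\sigma_n^2)<\infty$.

**(R2)** $\sum_n\alpha_n=\infty$ almost surely.

**Theorem 3** ([8, Theorem 6])**.** Suppose (J1)–(J3), (N1) and (N2) hold.

1. Under (R1), almost surely $J(\theta_n)$ converges, and $J(\theta_n)$ and $\nabla J(\theta_n)$ are bounded.
2. Under (R1) and (R2), almost surely $J(\theta_n)\to0$ and $\nabla J(\theta_n)\to0$.

**Proof.** Integrating $\nabla J$ along a segment and using (J1) gives
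$$J(\theta+h)\le J(\theta)+\langle\nabla J(\theta),h\rangle+\tfrac\ell2\|h\|^2.\tag{7}$$
The choice $h=-\nabla J(\theta)/\ell$, together with $J\ge0$, yields $\|\nabla J(\theta)\|^2\le2\ell J(\theta)$. Let $X_n=1+J(\theta_n)$. Since $g_n$ is a convex combination of gradients at times up to $n$,
$$\|\nabla J(\theta_n)\|^2\le2\ell X_n^*,\qquad\|g_n\|^2\le2\ell X_n^*.\tag{8}$$

Define the normalized step $u_n=\|\theta_{n+1}-\theta_n\|/\sqrt{X_n^*}$. By (N1), (N2), (8) and $X_n^*\ge1$,
$$\mathbb E_n[u_n^2]\le\alpha_n^2(2\ell+\sigma_n^2)=:\gamma_n,\quad n\ge D.\tag{9}$$
By (R1), $\sum_{n\ge D}u_n^2$ has finite expectation, so $\sum_nu_n^2<\infty$ almost surely. By (J1) and the triangle inequality, the error caused by the delay satisfies
$$\|g_n-\nabla J(\theta_n)\|\le\ell\max_{0\le k\le D}\|\theta_{n-k}-\theta_n\|\le\ell\sqrt{X_n^*}\sum_{k=1}^Du_{n-k}.\tag{10}$$

Apply (7) with $\theta=\theta_n$ and $h=\theta_{n+1}-\theta_n$, and use (N1) and (8)–(10). For $n\ge D$,
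$$\begin{aligned}\mathbb E_n[X_{n+1}]&\le X_n-\alpha_n\langle\nabla J(\theta_n),g_n\rangle+\tfrac\ell2\gamma_nX_n^*\\&\le X_n+\beta_nX_n^*-\alpha_n\|\nabla J(\theta_n)\|^2,\end{aligned}$$
where
$$\beta_n=\tfrac\ell2\gamma_n+\ell\sqrt{2\ell}\,\sum_{k=1}^D\alpha_nu_{n-k}.$$
This is (3) with $Y_n=0$. The coefficient $\beta_n$ is $\mathcal F_n$-measurable. It is almost surely summable, because $\gamma_n$ is summable and both $\alpha_n$ and $u_n$ are square summable. Theorem 2 shows that, almost surely, $J(\theta_n)$ converges and
$$\sum_n\alpha_n\|\nabla J(\theta_n)\|^2<\infty.\tag{11}$$
Since $\|\nabla J\|^2\le2\ell J$, part 1 follows.

Part 2 is concluded as in [7, 8]. If $\lim_nJ(\theta_n)>0$, then by (J3), $\|\nabla J(\theta_n)\|^2$ is eventually bounded away from zero. Under (R2), this contradicts (11). Hence $J(\theta_n)\to0$, and therefore $\nabla J(\theta_n)\to0$. □

**Remark 3.** The same proof works under weaker assumptions. Inequality (9) still holds if (N2) is relaxed to $\mathbb E_n[\|\xi_{n+1}\|^2]\le\sigma_n^2(1+\max_{k\le n}J(\theta_k))$. Also, (R1) may be replaced by $\sum_n\alpha_n^2(1+\sigma_n^2)<\infty$ almost surely. In that case, square summability of $u_n$ follows from Lemma 1 with $W_n=1+\sum_{k<n}u_k^2$ and $\varepsilon_n=\gamma_n$.

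## 5 Conclusion

The vector and autoregressive theorems of [8], with the correction in Remark 1, reduce to the single inequality $\mathbb E_n[W_{n+1}]\le(1+\varepsilon_n)W_n$ for an explicit process $W_n$. Adding 1 replaces the stopping times of the classical Robbins-Siegmund proof. Inequality (4) replaces state augmentation and the theory of infinite matrix products. Because the resulting theorem accepts random coefficients, the effect of stale gradients in SGD is controlled by the triangle inequality, with no auxiliary weights and no threshold on the learning rate.
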